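# Graph compression by optimal transport: a lifted relaxation and a (2+ε)-approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Jaakkola compress a graph by transporting a vertex distribution onto at most $k$ vertices, with a quadratic penalty on the target. Their main theorem characterizes when a Boolean relaxation of this problem is exact, and gives no guarantee otherwise. We prove a guarantee for every undirected instance and every weight of the penalty: for each fixed $\varepsilon>0$, a randomized polynomial-time algorithm selects at most $k$ vertices at cost within $2+\varepsilon$ of the optimum. We also show that, for the transport distance, their relaxation is never exact when $k$ is less than the number of vertices, and has unbounded gap. We replace it with a lifted relaxation that is always within a factor of 4, has a necessary and sufficient exactness certificate, and is exact on separated clusters.

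## 1 Introduction

A large graph is often easier to store and to learn from once it is reduced to a few representative vertices. Garg and Jaakkola [1] choose these vertices by optimal transport. Given a distribution $\mu$ on the vertices, they minimize $W(\mu,\rho)+\frac\lambda2\|\rho\|^2$ over distributions $\rho$ with at most $k$ atoms. The first term keeps the summary close to the graph, and the second spreads the mass evenly over the representatives. Following Pilanci, Wainwright and El Ghaoui [2], they relax binary selection variables to $[0,1]$. Their Theorem 4 characterizes when the relaxation recovers an optimal support. It leaves open how often this happens and what can be achieved when it does not.

At $\lambda=0$ the problem is metric $k$-median. A long line of work [3, 4, 5] led to ratio $2+\varepsilon$ [6, 7] and then to ratios below 2 [8, 9], and a recent preprint gives $1+2/e+\varepsilon$ [10]. These results do not control the mass that a center receives. For $\lambda>0$, even an optimal $k$-median solution can be worse than the optimum by a factor close to $k$ (section 4). Convex load costs have been treated without a cardinality constraint [11], and hard capacities by exceeding either $k$ or the capacities [12, 13]. We know of no published approximation guarantee for the objective of [1] with $\lambda>0$.

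Three obstacles stand in the way. First, the selection variables of [1] act only on the penalty, so a slightly selected vertex can retain mass almost for free. We tie them to the transport plan as well. This combines the facility location constraints that Carli, Ning and Georgiou [14] used for sparse transport with a perspective form of the penalty [15].

Second, rounding must reroute the mass of discarded vertices without piling it up. We design a random process in which the loads form a martingale. Its distance analysis is a primal counterpart of the greedy analysis of Jain et al. [4]. Exponential clocks [16] and iterative randomized rounding [7] are earlier processes of a similar kind. The additions here are the bound on the second moment of the loads and the step size that makes its constant 2.

Third, the process meets the budget only on average. We show that its fluctuations are small compared with the number of vertices that the relaxation can cheaply give up. As in [7, 8], large updates are split into smaller ones. We then remove a constant surplus by adapting to loads the ideas of Li and Svensson [5] and the stability arguments of [6, 17].

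**Our contributions.** We (1) show that the relaxation of [1] is never exact and can ignore the edge costs altogether (section 2), (2) give a stronger relaxation and characterize its exactness (section 3.1), (3) round it and bound its gap on every instance (section 3.2), and (4) obtain our main result, a $(2+\varepsilon)$-approximation with at most $k$ vertices (section 3.3). Section 4 gives examples and states what remains open. All proofs are in the supplementary material.

## 2 Optimal transport and the Boolean relaxation

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with edge costs $c(e)>0$ and shortest-path metric $d$. As in [1], $\mu$ is a distribution with full support and $\lambda>0$. The budget $k$ is an integer with $1\le k<n$, and all data are rational. Let $W(\mu,\rho)$ be the least cost of a flow from $\mu$ to $\rho$, equivalently of a transport plan with costs $d_{ij}$.

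One convention needs comment. In [1] the undirected incidence matrix is printed without signs, and the resulting constraint does not conserve mass. We use the signed matrix, which gives the transport distance that their text describes.

For nonempty $S\subseteq V$, let $\Delta(S)$ be the set of distributions supported in $S$, and define
$$\Phi(S)=\min_{\rho\in\Delta(S)}\ W(\mu,\rho)+\frac\lambda2\|\rho\|^2,\qquad \mathrm{OPT}_k=\min_{|S|\le k}\Phi(S).$$
Evaluating $\Phi(S)$ is a convex quadratic program, so it takes polynomial time [18].

Write $|y|=\sum_i y_i$. The convex relaxation of [1, Theorem 5 and Algorithm 2] becomes, after substituting $r=-t-\zeta\mathbf 1$ for their dual variables,
$$B_k=\min_{\substack{y\in[0,1]^V\\ |y|\le k}}\ \max_{\substack{r\in\mathbb R^V\\|r_i-r_j|\le d_{ij}}}\psi(y,r),\qquad \psi(y,r)=\mu^\top r-\frac1{2\lambda}\sum_i y_i\,(r_i)_+^2 .\tag{1}$$
They show that the inner maximum is $\Phi(S)$ at $y=\mathbf 1_S$. The condition in their Theorem 4 certifies that such a binary point minimizes (1). Our first result shows that this never happens.

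**Theorem 1.** *(a) On every instance $B_k<\mathrm{OPT}_k$, so (1) has no binary minimizer.*

*(b) If $\max_j\mu_j\le1/k$, then $B_k=\lambda/(2k)$ and the unique minimizer is $y=k\mu$, whatever the edge costs. In particular, $\mathrm{OPT}_k/B_k$ is unbounded.*

The theorem concerns exact minimizers. It makes no claim about the iterates after 25 steps that are used in the experiments of [1].

## 3 Graph compression

### 3.1 A lifted Boolean relaxation

Let $x_{ij}$ be the fraction of the mass at $j$ that is sent to $i$. A *fractional solution* is a pair $(y,x)$ with
$$0\le x_{ij}\le y_i\le1,\qquad \sum_i x_{ij}=1 .$$
Its loads are $\rho_i=\sum_j\mu_jx_{ij}$. Its cost is $C=T+Q$, where
$$T=\sum_{i,j}\mu_jd_{ij}x_{ij},\qquad Q=\frac\lambda2\sum_i\frac{\rho_i^2}{y_i}\qquad(0/0=0).$$
The lifted relaxation is the convex program
$$R_k=\min\{C(y,x):\ |y|\le k\}.\tag{2}$$
For $y=\mathbf 1_S$, the least cost is $\Phi(S)$. To describe when such a point is optimal, define for $\alpha\in\mathbb R^V$
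$$\varphi_i(\alpha)=\max_{0\le\xi\le\mu}\ \sum_j\xi_j(\alpha_j-d_{ij})-\frac\lambda2\Big(\sum_j\xi_j\Big)^2 .$$

**Theorem 2.** *(a) Let $|S|=k$. A fractional solution $(\mathbf 1_S,x)$ is optimal for (2) if and only if there is an $\alpha$ such that $(\mu_jx_{ij})_j$ attains $\varphi_i(\alpha)$ for every $i\in S$, and*
$$\min_{i\in S}\varphi_i(\alpha)\ \ge\ \max_{i\notin S}\varphi_i(\alpha).$$

*(b) Suppose $V$ is partitioned into $k$ clusters with diameters at most $\sigma$ and masses in $[M_-,M_+]$, where $M_->0$. Suppose different clusters are at distance at least*
$$(1+M_+/M_-)(\sigma+\lambda M_+/2).$$
*Then $R_k=\mathrm{OPT}_k$, and choosing a $\mu$-weighted 1-median in each cluster is optimal. If these medians are unique, so is the optimal $y$ in (2).*

Part (b) is in the spirit of recovery results for the unregularized linear program [19].

### 3.2 Rounding with martingale loads

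Fix a fractional solution. Call $i$ a *star* if $\rho_i>0$, and for each star put
$$z_{ij}=\frac{x_{ij}}{y_i}\in[0,1],\qquad m_i=\frac{\rho_i}{y_i},\qquad g_{ij}=\frac{\mu_jz_{ij}}{m_i}.$$
Thus $m_i$ is the load of $i$ scaled up to full selection, and $g_i$ is the distribution of the origins of that load.

Our procedure tracks the fraction $u_j$ of each vertex that is still unserved. Let
$$a_i=\sum_jg_{ij}u_j,\qquad b_i=\sum_jg_{ij}z_{ij}u_j\le a_i .$$
Fix $\eta$ with $1/\eta$ a positive integer. The *default step* $\gamma_i$ is the largest multiple of $\eta$ in $(0,1]$ such that
$$\gamma_i(1-y_ib_i)\le1+\eta-y_ia_i .\tag{3}$$
It exists because every step in $(0,\eta]$ satisfies (3).

> **Algorithm 1: rounding a fractional solution.**
> Start from $u=\mathbf 1$ and $S=\emptyset$. In each round:
> 1. Compute $a_i,b_i,\gamma_i$ from the current $u$.
> 2. Draw a star $i$ with probability proportional to $y_i/\gamma_i$.
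> 3. Toss a coin with heads probability $a_i$. On heads, add $i$ to $S$.
> 4. In either case, set $u_j\leftarrow(1-\gamma_iz_{ij})u_j$ for all $j$.

**Theorem 3.** *The set $S$ of all vertices ever selected by Algorithm 1 is nonempty and satisfies*
$$\Pr[i\in S]\le y_i,\qquad \mathbb E\,\Phi(S)\le2T+2(1+\eta)Q .$$
*If some stars use fixed steps in $(0,\eta]$ instead, the cost bound still holds, and so does the probability bound for the other stars.*

Combining this with the bipoint rounding of Jain and Vazirani [3], extended to loads, bounds the gap of (2) on every instance.

**Theorem 4.** $B_k\le R_k\le\mathrm{OPT}_k\le4R_k$.

### 3.3 Meeting the budget

To avoid losing the second factor of 2, we round a solution that leaves some of the budget unused. We find it by linear programming, with the piecewise linear cost
$$\hat C(y,x)=T+\sum_i\max_{p\in\mathcal P}\Big(p\rho_i-\frac{p^2y_i}{2\lambda}\Big),\qquad \mathcal P=\Big\{0,\frac{\eta\lambda}n,\frac{2\eta\lambda}n,\dots,\lambda\Big\}.$$
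The effect of one star on the others is measured by
$$\omega_{is}=\sum_j\mu_jx_{ij}x_{sj},\qquad \kappa_i=\frac1{y_i}\sum_{\text{stars }s}\frac{\omega_{is}}{m_s}.$$

> **Algorithm 2: compression with a constant surplus.**
> Given $\varepsilon\in(0,1]$, set $\eta=1/\lceil40/\varepsilon\rceil$ and $k_\varepsilon=5000\eta^{-6}$.
> 1. Compute $\hat R=\min\{\hat C:|y|\le k\}$.
> 2. Minimize $|y|$ subject to $\hat C(y,x)\le(1+\eta)\hat R$. If $|y|=1$, return the best single vertex. Otherwise let $1/f$ be a Lagrange multiplier of this constraint.
> 3. Put $K=C(y,x)/f$ and $\Lambda=2+\eta^4K/400$. Stars with $\kappa_i>\Lambda$ get the fixed step $\eta\Lambda/\kappa_i$. The others get the default step.
> 4. Run Algorithm 1 independently $n/\eta$ times, each for $\lceil2n\eta^{-2}\ln(2n\eta^{-2})\rceil$ rounds. Return the cheapest outcome of size at most $k+k_\varepsilon$, or any single vertex if there is none.

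**Theorem 5.** *Algorithm 2 runs in time polynomial in the input size and $1/\varepsilon$, and returns $S$ with $|S|\le k+k_\varepsilon=k+O(\varepsilon^{-6})$. With probability at least $1-e^{-n}$, it satisfies $\Phi(S)\le(2+\varepsilon)R_k$.*

The surplus does not depend on the graph, on $\mu$, or on $\lambda$. Removing it gives our main result.

**Theorem 6.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a set $S$ with $|S|\le k$ such that, with probability at least $1-2e^{-n}$,*
$$\Phi(S)\le(2+\varepsilon)\,\mathrm{OPT}_k .$$

## 4 Examples

### 4.1 Comparing the approaches

Take a path on four vertices with edge costs $1,L,1$, and let $\mu=(0.4,0.3,0.1,0.2)$, $k=2$ and $\lambda=1$. By Theorem 1, relaxation (1) returns $(0.8,0.6,0.2,0.4)$. Keeping its two largest coordinates costs at least $0.3L$. For $L\ge4.5$, Theorem 2 shows that (2) returns the two endpoints, at the optimal cost $0.69$.

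Dropping the penalty also fails. Take a clique on $k$ vertices of mass nearly $1/k$ each. Attach $k-1$ vertices of tiny mass by edges of cost $\lambda$. If the clique edges are short enough, a $k$-median optimum keeps all the light vertices, and its regularized cost is close to $\lambda/2$. Keeping the clique costs close to $\lambda/(2k)$.

### 4.2 Limits of the guarantees

Some surplus is needed for any bound below $2R_k$, by the standard example in [5]. Take the tree $K_{1,k+1}$ with unit costs and equally weighted leaves, and let $\lambda$ and the mass of the center tend to zero. Then $\mathrm{OPT}_k\to2/(k+1)$. Selecting the center to extent $1/k$ and each leaf to extent $1-1/k$ has cost tending to $1/k$. So the worst gap of (2) lies between 2 and 4.

We do not claim that the ratio in Theorem 6 is optimal. Letting $\lambda\to0$ transfers the known $1+1/e$ hardness of $k$-median (see [20]), and whether the ratio $1+2/e+\varepsilon$ of [10] extends to all $\lambda>0$ remains open. The running time in Theorem 6 has exponent $O(\varepsilon^{-14})$. Our proofs use the symmetry of $d$ and do not cover directed graphs.

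## References

1. V. K. Garg, T. Jaakkola. Solving graph compression via optimal transport. arXiv:1905.12158.
2. M. Pilanci, M. J. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.
3. K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.
4. K. Jain, M. Mahdian, E. Markakis, A. Saberi, V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 2003.
5. S. Li, O. Svensson. Approximating k-median via pseudo-approximation. arXiv:1211.0243.
6. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972.
7. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046.
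8. J. Byrka et al. Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229.
9. R.-D. Buhai et al. A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144, arXiv:2610.17172.
10. OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.
11. M. Mahdian, M. Pál. Universal facility location. *ESA*, 2003.
12. S. Li. Approximating capacitated k-median with (1+ε)k open facilities. arXiv:1411.5630.
13. H. Dai, S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348.
14. F. P. Carli, L. Ning, T. T. Georgiou. Convex clustering via optimal mass transport. arXiv:1307.5459.
15. O. Günlük, J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Math. Program.*, 2010.
16. H.-C. An, A. Norouzi-Fard, O. Svensson. Dynamic facility location via exponential clocks. *SODA*, 2015.
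17. P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. *FOCS*, 2010.
18. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
19. A. Nellore, R. Ward. Recovery guarantees for exemplar-based clustering. *Inform. and Comput.*, 2015.
20. A. Anand, E. Lee. Separating k-median from the supplier version. arXiv:2401.13819.
21. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Supplementary Material

### Proof of Theorem 1

Let $r$ be feasible in (1), and let $\rho$ be a distribution supported where $y>0$. We have $\mu^\top r\le W(\mu,\rho)+\rho^\top r$ and $\rho_ir_i\le\lambda\rho_i^2/(2y_i)+y_i(r_i)_+^2/(2\lambda)$. Hence
$$\max_r\psi(y,r)\le W(\mu,\rho)+\frac\lambda2\sum_i\frac{\rho_i^2}{y_i}.\tag{4}$$

(a) Take an optimal set $S$, its target $\rho$, and an optimal plan. Some $v\notin S$ sends positive mass to some $s\in S$. For small $\tau>0$, leave $\tau\rho_s$ of that mass at $v$, and change $y=\mathbf 1_S$ by setting $y_s=1-\tau$ and $y_v=\tau$. The quadratic term in (4) is unchanged, and the cost of the plan drops by $\tau\rho_sd_{sv}>0$. So $B_k<\mathrm{OPT}_k$.

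(b) Taking $y=k\mu$ and $\rho=\mu$ in (4) gives $B_k\le\lambda/(2k)$. For every feasible $y$, the vector $r^0=(\lambda/k)\mathbf 1$ gives $\psi(y,r^0)\ge\lambda/(2k)$, so equality holds.

If $y$ is a minimizer, then $r^0$ maximizes $\psi(y,\cdot)$. It is an interior point of the feasible region, so the gradient $\mu-y/k$ vanishes. Finally, $\mathrm{OPT}_k\ge\min_j\mu_j\cdot\min_ec(e)$, which grows without bound as the costs are scaled. ∎

### Proof of Theorem 2

(a) Let $(y,x)$ be feasible for (2), and put $\xi_{ij}=\mu_jx_{ij}/y_i$ when $y_i>0$. For every $\alpha$,
$$
\begin{aligned}
C&=\mu^\top\alpha-\sum_{i:\,y_i>0}y_i\Big[\sum_j\xi_{ij}(\alpha_j-d_{ij})-\frac\lambda2\Big(\sum_j\xi_{ij}\Big)^2\Big]\\
&\ge\mu^\top\alpha-\sum_iy_i\varphi_i(\alpha)\ \ge\ \mu^\top\alpha-\max_{|S'|=k}\sum_{i\in S'}\varphi_i(\alpha),
\end{aligned}\tag{5}
$$
where the last step uses $\varphi_i\ge0$. The final expression is the Lagrange dual function for the constraints $\sum_ix_{ij}=1$.

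All constraints of (2) are affine, and the feasible point $x_{ij}=y_i=1/n$ is interior to the domain of the objective. So some $\alpha$ has dual value $R_k$ [21, Theorem 28.2]. Therefore $(\mathbf 1_S,x)$ is optimal exactly when both inequalities in (5) are tight for some $\alpha$. These are the two stated conditions.

(b) Let cluster $V_h$ have mass $M_h$, and let $w_h=\min_{i\in V_h}\sum_{j\in V_h}\mu_jd_{ij}$. Put $A=\sigma+\lambda M_+/2$ and
$$\alpha_j=\frac{M_+A+w_h}{M_h}+\frac{\lambda M_h}2\qquad(j\in V_h).$$
Then $\sigma+\lambda M_h\le\alpha_j\le(1+M_+/M_-)A$.

Fix $i\in V_h$, and let $\xi$ be the restriction of $\mu$ to $V_h$. At $\xi$, the concave function defining $\varphi_i$ has partial derivatives $\alpha_j-d_{ij}-\lambda M_h$. These are nonnegative on $V_h$ and nonpositive elsewhere, so $\xi$ is a maximizer. Thus
$$\varphi_i(\alpha)=M_+A+w_h-\sum_{j\in V_h}\mu_jd_{ij}\le M_+A,$$
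with equality exactly at the medians. Now apply (a). If the medians are unique, their indicator is the only $y$ that makes the last inequality in (5) tight. ∎

### Proof of Theorem 3

We run the algorithm in continuous time, with star $i$ ringing at rate $y_i/\gamma_i$. The *drift* of a quantity is the sum, over possible transitions, of the rate times the change. Rates and jumps are bounded, so the derivative of an expectation is the expected drift, and a quantity with zero drift is a martingale. The first coin is heads, so $S\ne\emptyset$.

Write $D_i=\sum_j\mu_jz_{ij}d_{ij}$. Then
$$\sum_iy_iz_{ij}=1,\qquad T=\sum_iy_iD_i,\qquad Q=\frac\lambda2\sum_iy_im_i^2 .$$
The drift of $u_j$ is $-u_j$. The drift of $u_ju_l$, also when $j=l$, is
$$-\Big(2-\sum_iy_i\gamma_iz_{ij}z_{il}\Big)u_ju_l .\tag{6}$$
Consequently, at time $t$,
$$\mathbb Eu_j=\mathbb Ea_i=e^{-t},\qquad \mathbb E\,u_ju_l\ge e^{-2t},\qquad\mathbb Ea_i^2\ge e^{-2t}.\tag{7}$$

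**Selection probabilities.** A default step satisfies
$$\gamma_i(1-y_ib_i)\ge1-y_ia_i.\tag{8}$$
If $\gamma_i=1$, this follows from $b_i\le a_i$. Otherwise it follows because $\gamma_i+\eta$ violates (3).

Let $N_i(t)$ be $y_ia_i(t)$ plus the sum of the steps used at the heads of $i$ so far. Its drift is $-y_ia_i+(y_i/\gamma_i)a_i\gamma_i=0$, so it is a nonnegative martingale starting at $y_i$. Just after the first heads of $i$, it equals $y_i(a_i-\gamma_ib_i)+\gamma_i$ in terms of the values before that ring. This is at least 1 by (8). Optional stopping gives $\Pr[i\in S]\le y_i$.

The rest of the proof uses only (3), so it also covers fixed steps.

**A partial plan.** For the analysis we maintain fractions $P_{sj}\ge0$, initially zero and positive only for selected $s$, with $\sum_sP_{sj}=1-u_j$. When $i$ rings, put $q_s=\sum_lg_{il}P_{sl}$, so that $\sum_sq_s=1-a_i$. Update
$$
P_{sj}\leftarrow
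\begin{cases}
(1-\gamma_iz_{ij})P_{sj}+\gamma_iz_{ij}\mathbf 1[s=i]&\text{on heads},\\[2pt]
P_{sj}+\gamma_iz_{ij}u_j\,q_s/(1-a_i)&\text{on tails}.
\end{cases}
$$
On heads, $i$ takes both served and unserved mass. On tails, the unserved mass copies the destinations of the served mass in the same star. Both updates preserve the invariant. If $a_i=1$, then $q=0$, tails cannot occur, and terms with denominator $1-a_i$ below are omitted.

**Transport cost.** Star $i$ contributes to the drift of $T(P)=\sum_{s,j}\mu_jd_{sj}P_{sj}$ the amount
$$y_im_i\Big[a_i\sum_jg_{ij}d_{ij}-a_i\sum_{l,s}g_{il}P_{sl}d_{sl}+\sum_{j,l,s}g_{ij}g_{il}u_jP_{sl}d_{sj}\Big].$$
In the last sum use $d_{sj}\le d_{sl}+d_{il}+d_{ij}$. The $d_{sl}$ terms cancel the middle sum, leaving at most
$$y_ia_iD_i+y_im_i\sum_{j,l}g_{ij}g_{il}\,u_j(1-u_l)(d_{ij}+d_{il}).$$
By (7), $\int_0^\infty\mathbb Ea_i\,dt=1$ and $\int_0^\infty\mathbb E\,u_j(1-u_l)\,dt\le\frac12$. Hence $\mathbb E\,T(P(t))\le2\sum_iy_iD_i=2T$ for all $t$.

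**Loads.** Define
$$L_s=\sum_j\mu_j(P_{sj}+u_jx_{sj}),$$
so that $L_s(0)=y_sm_s$. For a ring of $i$, put $\pi_s=\sum_jg_{ij}u_jx_{sj}$. Then $\sum_s\pi_s=a_i$ and $\pi_i=y_ib_i$. With $e_i$ the unit vector, the jump of $L$ is
$$\gamma_im_i(e_i-q-\pi)\ \text{ on heads},\qquad\gamma_im_i\Big(\frac{a_iq}{1-a_i}-\pi\Big)\ \text{ on tails}.$$
So star $i$ contributes $y_im_i(a_ie_i-\pi)$ to the drift. Summed over $i$, coordinate $s$ of the drift is
$$\sum_j\mu_jx_{sj}u_j-\sum_j\mu_ju_jx_{sj}\sum_iy_iz_{ij}=0 .$$
Thus $L$ is a martingale, and the drift of $\|L\|^2$ is the sum of the rates times the squared norms of the jumps.

On expanding those norms, the inner products $\langle q,\pi\rangle$ cancel:
$$
\begin{aligned}
a_i\|e_i-q-\pi\|^2+(1-a_i)\Big\|\frac{a_iq}{1-a_i}-\pi\Big\|^2
&=a_i-2a_i(q_i+\pi_i)+\frac{a_i\|q\|^2}{1-a_i}+\|\pi\|^2\\
&\le a_i-2a_iy_ib_i+a_i(1-a_i)+a_i^2\\
&=2a_i(1-y_ib_i).
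\end{aligned}
$$
By (3), the drift of $\|L\|^2$ is therefore at most $\sum_i2y_im_i^2a_i(1+\eta-y_ia_i)$. This is nonnegative, and integrating it over $[0,\infty)$ with (7) gives
$$\mathbb E\|L(t)\|^2\le\sum_iy_i^2m_i^2+\sum_i2y_im_i^2\Big(1+\eta-\frac{y_i}2\Big)=2(1+\eta)\sum_iy_im_i^2 .$$

Finally, complete $P(t)$ by sending all unserved mass to one vertex of the final set $S$. The loads of $P(t)$ are at most $L(t)$ coordinatewise, so
$$\Phi(S)\le T(P(t))+\frac\lambda2\|L(t)\|^2+\Big(\lambda+\max_{i,j}d_{ij}\Big)\sum_j\mu_ju_j(t).$$
Take expectations and let $t\to\infty$. ∎

### Proof of Theorem 4

Inequality (4) gives $B_k\le R_k$, and binary solutions give $R_k\le\mathrm{OPT}_k$.

Minimize $\mathbb E\,\Phi(S)$ over distributions on nonempty sets with $\mathbb E|S|\le k$. By Theorem 3 with $\eta\to0$, this linear program has value at most $2R_k$. If a basic optimum is a single set, we are done. Otherwise it puts weights $a$ and $b=1-a$ on sets with $|S_1|<k<|S_2|$ and $a|S_1|+b|S_2|=k$. Let $x',x''$ be optimal plans for $S_1,S_2$, with loads $\rho',\rho''$.

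Define an injection $\nu:S_1\to S_2$. First let it fix $S_1\cap S_2$. Then map each remaining vertex in turn to the nearest unused vertex of $S_2$. The set $U=S_2\setminus\nu(S_1)$ is disjoint from $S_1$, and $d_{i\nu(i)}\le d_{is}$ for all $i\in S_1$ and $s\in U$.

Select a uniform subset $U'\subseteq U$ of size $k-|S_1|=b|U|$. Independently, select a *base*, equal to $S_1$ with probability $a$ and to $\nu(S_1)$ with probability $b$. This gives $k$ vertices. Route the mass $\mu_jx'_{ij}x''_{sj}$ by the first rule that applies:

- if $s\in U'$, send it to $s$;
- if the first base was chosen, send it to $i$;
- if $s\in\nu(S_1)$, send it to $s$;
- otherwise send it to $\nu(i)$, at distance at most $2d_{ij}+d_{sj}$.

For $s\notin U$, the expected distance is $ad_{ij}+bd_{sj}$. For $s\in U$, it is at most $a(1+b)d_{ij}+b(1+a)d_{sj}$. Both are at most $2(ad_{ij}+bd_{sj})$.

Now consider the expected sum of squared loads. The set $U'$ contributes $b\sum_{s\in U}(\rho''_s)^2$, and the first base contributes at most $a\|\rho'\|^2$. Given the second base, $\nu(i)$ has load $\rho''_{\nu(i)}+X_i$, where $0\le X_i\le\rho'_i$ and $\mathbb EX_i\le a\rho'_i$. Hence
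$$\mathbb E(\rho''_{\nu(i)}+X_i)^2\le2(\rho''_{\nu(i)})^2+(a^2+a)(\rho'_i)^2 .$$
Since $a+b(a^2+a)=a(2-a^2)\le2a$, the total is at most $2(a\|\rho'\|^2+b\|\rho''\|^2)$. The expected cost is thus at most $2(a\Phi(S_1)+b\Phi(S_2))\le4R_k$. ∎

### Proof of Theorem 5

**Step 1: unused budget.** For $m\in[0,1]$,
$$0\le\frac{\lambda m^2}2-\max_{p\in\mathcal P}\Big(pm-\frac{p^2}{2\lambda}\Big)=\min_{p\in\mathcal P}\frac{(p-\lambda m)^2}{2\lambda}\le\frac{\lambda\eta^2}{8n^2}.$$
Every fractional solution has $Q\ge\lambda/(2n)$ by Cauchy–Schwarz, so $(1-\eta)C\le\hat C\le C$. The solution computed in line 2 therefore satisfies
$$C\le\frac{1+\eta}{1-\eta}\hat R\le\frac{1+\eta}{1-\eta}R_k.\tag{9}$$
By minimality, $y_i=0$ unless $i$ is a star. If $|y|=1$, then $x_{ij}=y_i$ and $C=\sum_iy_i\Phi(\{i\})$, so the best single vertex suffices.

Otherwise the multiplier is positive, because the minimum of $|y|$ without the cost constraint is 1. Hence that constraint is tight, and $(y,x)$ minimizes $\hat C+f|y|$ over all fractional solutions. Comparing with the solution from line 1 gives $f(k-|y|)\ge\eta\hat R\ge\eta C/2$, that is,
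$$|y|+\eta K/2\le k.\tag{10}$$

**Step 2: structure of the solution.** Apply the minimax theorem to the maxima in $\hat C$. It shows that $(y,x)$ also minimizes, over all fractional solutions, a linear function
$$\sum_{i,j}\mu_j(d_{ij}+p_i)x_{ij}+\sum_i(f-w_i)y_i.\tag{11}$$
Here $(p_i,w_i)$ is an average of pairs $(p,p^2/(2\lambda))$ with $p$ attaining the $i$th maximum. Since $0\in\mathcal P$, every star has $w_i\le p_im_i$ and $0\le p_i\le2\lambda m_i$. In particular, $\sum_i\rho_ip_i\le4Q$.

From now on, $i$ and $s$ range over stars. Define
$$\mathcal B_i=\{s:d_{is}+p_s<f/m_i\},\qquad J_i=\{j:2d_{ij}+p_i<f/m_i\}.$$
We claim that
$$\sum_{s\in\mathcal B_i}y_s\le1,\qquad z_{ij}=1\ \text{ for all }j\in J_i.\tag{12}$$

Suppose the first claim fails. Scale $y_i$ and all $x_{ij}$ by $1-\tau$. For small $\tau>0$, each $j$ has room to reassign its displaced fraction within $\mathcal B_i$, at unit cost $d_{sj}+p_s<d_{ij}+f/m_i$. Then (11) changes by strictly less than $\tau y_i(w_i-p_im_i)\le0$, a contradiction.

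Suppose next that $j\in J_i$ and $x_{ij}<y_i$. Then $i\in\mathcal B_i$, so by the first claim $j$ uses some $s\notin\mathcal B_i$. But $d_{sj}+p_s\ge f/m_i-d_{ij}>d_{ij}+p_i$. Moving a little of $j$ from $s$ to $i$ lowers (11), again a contradiction. This proves (12).

Define three measures of how far the stars are from forming a partition:
$$\beta_i=1-\sum_jg_{ij}z_{ij},\qquad h_i=\sum_{j,l}g_{ij}g_{il}\Big(1-\sum_sy_sz_{sj}z_{sl}\Big),\qquad H=\sum_{i,s}\omega_{is}\Big(\frac1{m_i}-\frac1{m_s}\Big)_+ .$$
We show that
$$\sum_iy_i\beta_i\le4K,\qquad\sum_iy_ih_i\le8K,\qquad H\le6K.\tag{13}$$

For the first bound, (12) and Markov's inequality give $\beta_i\le\sum_{j\notin J_i}g_{ij}\le(2D_i+p_im_i)/f$. Summing with weights $y_i$ gives at most $(2T+4Q)/f$.

For the second, use $z_{sj}z_{sl}\ge z_{sj}+z_{sl}-1$ for $s\in\mathcal B_i$. With (12), this gives
$$h_i\le2\sum_jg_{ij}\sum_{s\notin\mathcal B_i}x_{sj}\le\frac{2m_i}f\sum_{j,s}g_{ij}x_{sj}(d_{ij}+d_{sj}+p_s).$$
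Summing with weights $y_i$ gives at most $2(2T+4Q)/f$.

For the third, (12) gives $m_i\ge\mu(J_i)$. Hence
$$m_s-m_i\le\sum_{l\notin J_i}\mu_lz_{sl}\le\frac{m_i}f\sum_l\mu_lz_{sl}(2d_{il}+p_i).$$
Since $d_{il}\le d_{ij}+d_{sj}+d_{sl}$ for every $j$,
$$\Big(\frac1{m_i}-\frac1{m_s}\Big)_+\le\frac1f\Big(2d_{ij}+2d_{sj}+\frac{2D_s}{m_s}+p_i\Big).$$
Multiplying by $\mu_jx_{ij}x_{sj}$ and summing gives $H\le(6T+4Q)/f$. This proves (13).

The matrix $\omega$ is symmetric with row sums $y_im_i$. So we also have
$$\sum_iy_i\kappa_i=|y|,\qquad\sum_iy_i(\kappa_i-1)_+\le H.\tag{14}$$

**Step 3: the number of selected vertices.** We use the continuous-time process from the proof of Theorem 3. Call a star *large* if $\kappa_i>\Lambda$. Call any other star *regular* if $\beta_i\le\eta$, and *irregular* if not. A regular star always has $\gamma_i=1$, because $a_i-b_i\le\beta_i$. By (13), (14) and $\Lambda\ge2$, the stars that are not regular have total $y$-weight
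$$Y\le4K/\eta+6K .$$

The expected number of heads of large stars is
$$\sum_{i\text{ large}}\frac{y_i\kappa_i}{\eta\Lambda}\le\frac{2H}{\eta\Lambda}\le4800\eta^{-5}.$$
So with probability at least $1-\eta$, at most $4800\eta^{-6}$ large stars are ever selected.

Let $N$ be the sum of the martingales $N_i$ over regular and irregular stars, with each irregular $N_i$ stopped just after the first heads of $i$. Then $N(0)\le|y|$, and $N(t)$ is at least the number of these stars selected by time $t$. A ring of $i$ lowers $y_sa_s$ by
$$\gamma_i\sum_j\mu_jz_{ij}u_jx_{sj}/m_s ,$$
and these decreases total at most $\gamma_i\kappa_i\le\Lambda$. So every jump of $N$ lies in $[-\Lambda,1]$.

We bound the expected sum of the upward jumps. They occur only at heads of regular stars and at first heads of irregular stars. The latter contribute at most $Y$, by Theorem 3.

For the former, put
$$\theta_i=\sum_jg_{ij}\sum_{s\text{ not regular}}x_{sj},\qquad H_i=\sum_{j,s}g_{ij}x_{sj}\Big(1-\frac{m_i}{m_s}\Big)_+ .$$
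Then $\sum_iy_iH_i=H$, and $\sum_iy_i\theta_i=\sum_{s\text{ not regular}}y_s\kappa_s\le Y+H$. At a heads of a regular star $i$, the jump is at most
$$1-\sum_jg_{ij}u_j\sum_{s\text{ regular}}x_{sj}\frac{m_i}{m_s}\ \le\ (1-a_i)+\theta_i+H_i .$$
These heads occur at rate $y_ia_i$.

Let $\sigma_{jl}=\sum_{s\text{ regular}}y_sz_{sj}z_{sl}\le1$. Since regular stars have step 1, (6) gives $\mathbb E\,u_ju_l\ge e^{-(2-\sigma_{jl})t}$. Therefore
$$\int_0^\infty\mathbb E\,a_i(1-a_i)\,dt\le\sum_{j,l}g_{ij}g_{il}\frac{1-\sigma_{jl}}{2-\sigma_{jl}}\le h_i+\theta_i .$$
Altogether, the upward jumps have expected sum at most
$$Y+\sum_iy_i(h_i+2\theta_i+H_i)\le3Y+8K+3H\le50K/\eta .$$

As $N$ is a piecewise constant martingale, its downward jumps have the same expected sum as its upward jumps. Hence
$$\operatorname{Var}N(t)=\mathbb E\sum(\text{jump})^2\le\frac{100\Lambda K}\eta\le\eta\Big(\frac{\eta K}2+\frac{200}{\eta^3}\Big)^2 .$$
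By Chebyshev's inequality and (10), $N(t)\le k+200\eta^{-3}$ with probability at least $1-\eta$. This holds for every $t$, and the selected set only grows. Including the large stars, the final set has size at most $k+k_\varepsilon$ with probability at least $1-2\eta$.

**Step 4: running time and cost.** Each ring rate is at most a constant, namely $y_i/\eta$ or $y_i\kappa_i/(\eta\Lambda)$. By (14) these constants total at most $2n/\eta$. Let $t_0=\ln(2n\eta^{-2})$. By (7), the expected number of heads after $t_0$ is at most $\eta$. The number of rings before $t_0$ exceeds $2nt_0\eta^{-2}$ with probability at most $\eta$. So a run in line 4 produces the final set $S$ with probability at least $1-2\eta$.

By Theorem 3 and Markov's inequality, $\Phi(S)\le2(1+\eta)(1+10\eta)C$ with probability at least $10\eta/(1+10\eta)\ge5\eta$. Thus, with probability at least $5\eta-4\eta=\eta$, a run has size at most $k+k_\varepsilon$ and, by (9), cost at most
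$$\frac{2(1+\eta)^2(1+10\eta)}{1-\eta}R_k\le(2+40\eta)R_k\le(2+\varepsilon)R_k .$$
All $n/\eta$ runs fail with probability at most $e^{-n}$.

Both linear programs have polynomial size. Each $u_j$ is a product of polynomially many rationals of polynomial length, since the steps come from a fixed list. So the running time is polynomial in the input size and $1/\varepsilon$. ∎

### Proof of Theorem 6

Assume $\varepsilon\le1$. Put $\delta=\varepsilon/4$, $k_0=k_\delta$ and $\mathrm{OPT}=\mathrm{OPT}_k$. If $k\le k_0$, enumerate all sets of size $k$. Otherwise run Algorithm 2 with accuracy $\delta$ twice, with budgets $k-k_0$ and $k$, and call the outputs $A_0$ and $A$. Both runs succeed with probability at least $1-2e^{-n}$, and we assume they do. The algorithm returns the cheapest of $A_0$ and the sets constructed below. All of them have size at most $k$.

For the analysis, start from an optimal set of size $k$. Delete vertices one at a time while some deletion raises $\Phi$ by at most $\tau=\delta\,\mathrm{OPT}/k_0$. If $k_0$ deletions succeed, then $\mathrm{OPT}_{k-k_0}\le(1+\delta)\mathrm{OPT}$, so
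$$\Phi(A_0)\le(2+\delta)(1+\delta)\mathrm{OPT}\le(2+\varepsilon)\mathrm{OPT}.$$
Otherwise we reach a set $O$ with $|O|>k-k_0\ge1$ and $\Phi(O)\le(1+\delta)\mathrm{OPT}$, in which every deletion costs more than $\tau$. In this case we use $A$, which satisfies $|A|\le|O|+2k_0$ and $\Phi(A)\le3\,\mathrm{OPT}$.

**The set $A$ locates almost all of $O$.** Let $\rho$ be the optimal target for $O$. For $o\in O$, let $o'$ be a nearest other vertex of $O$, at distance $\ell_o$. Moving the load of $o$ to $o'$ shows that
$$\rho_o\ell_o+\lambda\rho_o\rho_{o'}>\tau.\tag{15}$$
Call $o$ *missed* if $d(o,A)>\ell_o/8$. By the triangle inequality,
$$\sum_o\rho_o\,d(o,A)\le\Phi(O)+\Phi(A)\le5\,\mathrm{OPT}.$$
So at most $80k_0/\delta$ missed vertices have $\rho_o\ell_o>\tau/2$.

By (15), every other missed vertex has $\lambda\rho_o\rho_{o'}>\tau/2$. Since $\lambda\|\rho\|^2\le4\,\mathrm{OPT}$, such a vertex has $\lambda\rho_o^2>\tau^2/(16\,\mathrm{OPT})$, and there are at most $64k_0^2/\delta^2$ of them. In total, at most $M=144k_0^2/\delta^2$ vertices are missed.

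Let $v(o)=o$ if $o$ is missed, and otherwise let $v(o)$ be a nearest vertex of $A$. Then $d(o,v(o))\le\ell_o/8$, so distinct $o_1,o_2$ satisfy
$$d(v(o_1),v(o_2))\ge\tfrac34\,d(o_1,o_2).\tag{16}$$
Hence $Z^*=v(O)$ has size $|O|$, with $|Z^*\setminus A|\le M$ and $|A\setminus Z^*|\le M+2k_0$. The algorithm enumerates the $n^{O(M)}$ sets $Z$ that satisfy these two bounds and have $2\le|Z|\le k$.

**Choosing one vertex from each ball.** Given $Z$, let $U_v$ be the closed ball around $v\in Z$ of radius $d(v,Z\setminus\{v\})/6$. For $i\in U_v$ and $s$ in another ball,
$$d_{is}\ge\tfrac23\,d(v,Z\setminus\{v\})\ge2\operatorname{diam}U_v.\tag{17}$$
In particular the balls are disjoint. With $\eta=1/\lceil40/\delta\rceil$, minimize $\hat C$ over fractional solutions that have $y$-weight exactly 1 in each ball and none outside. When $Z=Z^*$, (16) shows that $o\in U_{v(o)}$. So $O$ is feasible, and the solution found has $C\le\Phi(O)/(1-\eta)$.

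From each ball pick one vertex according to $y$, and send it the fraction $w_{vj}=\sum_{i\in U_v}x_{ij}$ of each $j$. Its load is the total fractional load of the ball. By Cauchy–Schwarz, the resulting penalty is at most $Q$, whichever vertices are picked.

For the transport cost, split $y_i=x_{ij}+(y_i-x_{ij})$. The second parts are nonnegative and sum to $1-w_{vj}$ over $U_v$, so
$$w_{vj}\sum_{i\in U_v}y_id_{ij}\le\sum_{i\in U_v}x_{ij}d_{ij}+w_{vj}(1-w_{vj})\operatorname{diam}U_v .$$
By (17), the last terms sum over $v$ to at most
$$\frac12\sum_{i,s}x_{ij}x_{sj}(d_{ij}+d_{sj})=\sum_ix_{ij}d_{ij}.$$
The expected transport cost is therefore at most $2T$. Choosing in each ball the vertex $i$ that minimizes $\sum_j\mu_jw_{vj}d_{ij}$ does at least as well.

For $Z=Z^*$, this gives at most $k$ vertices at cost at most
$$2C\le\frac{2(1+\delta)}{1-\eta}\,\mathrm{OPT}\le(2+\varepsilon)\,\mathrm{OPT}.$$
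Since $M=O(\varepsilon^{-14})$, the algorithm runs in polynomial time for fixed $\varepsilon$. ∎
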